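# Additive Statistics for Federated Generalized Linear Bandits: Exactly the Rational Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated linear bandit algorithms avoid iterative optimization by having the clients add up a fixed function of their samples. Generalized linear bandits are usually taken to be beyond this technique. We determine, among analytic links, exactly when it works and how large the summed statistic must be. Both answers are given by the degree $k$ of the link as a rational function.

With $N$ clients, horizon $T$ and dimension $d$, a statistic of $\tilde O(d^{k+1})$ bits gives regret $\tilde O(d\sqrt{NT}+Nd^{3/2})$, using one round per synchronization. Every statistic smaller by a polylogarithmic factor forces regret $N\sqrt T/\mathrm{poly}(d)$, even with synchronization after every step. This is the dependence on $N$ and $T$ of clients that never communicate. For logistic, probit and exponential links the degree is infinite, so no statistic of polynomial size suffices.

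## 1 Introduction

In a federated bandit problem, $N$ clients learn a common reward model while their samples stay local. For linear rewards they only need to add up $\phi(x,y)=(xx^\top,xy)$ (Wang et al., 2020). The map $\phi$ is fixed before learning starts. Samples can therefore be discarded on arrival, contributions can be combined in any order, and the server needs only their sum.

Li and Wang (2022) introduced federated generalized linear bandits (GLB). They set this framework aside because the maximum likelihood estimator has no closed form, and ran distributed gradient descent over stored data at each synchronization. However, a bandit algorithm need not maximize the likelihood, so some other fixed statistic might serve it equally well. This raises the question: *for which links can clients collaborate by adding up a fixed statistic, and how large must it be?*

We show that the links are exactly the rational ones, and that the critical size is $d^{k+1}$ bits for degree $k$, up to logarithmic factors. Our algorithm clears the denominator of the link. This gives a polynomial objective that may be nonconvex, but whose stationary points are all accurate estimators.

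The main contribution is the converse. It applies to any statistic with values in any finite abelian group, with no regularity assumption and no noise added to the sum. We construct two instances with opposite optimal arms, in which a change in the distribution of contexts cancels the change in the rewards. The information that the sum carries about the instance then stays bounded, however many clients contribute. For a non-rational link, the conclusion holds even if the server may redesign the statistic $d^{1-\gamma}$ times, for any fixed $\gamma>0$.

## 2 Related Work

Centralized GLB algorithms either fit stored data (Filippi et al., 2010; Sawarni et al., 2024) or process each sample using the current estimate (Jun et al., 2017; Zhang et al., 2025). Federated algorithms for nonlinear rewards rely on iterative optimization (Li and Wang, 2022; Li et al., 2023; Shi et al., 2024). To our knowledge, whether a fixed statistic could replace these mechanisms has not been studied.

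In statistics, the Pitman–Koopman–Darmois theorem (Koopman, 1936) describes when the likelihood has a finite-dimensional summary. Huggins et al. (2017) obtain approximate summaries for generalized linear models by polynomial approximation. Our requirement is weaker than sufficiency, which is why rational links qualify. Clearing denominators goes back at least to Levy (1959), and our analysis uses monotonicity as in Kakade et al. (2011).

The closest impossibility results are those of Daniely and Feldman (2019) and Dagan and Feldman (2020). They concern non-interactive learning of classifiers and convex losses when each sample is privatized or compressed. Barnes and Özgür (2019) bound the risk of logistic regression from individually quantized samples. Arjevani and Shamir (2015) prove that one-round quadratic optimization needs messages of order $d^2$. Our setting has exact sums, a prescribed link and well-specified rewards.

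Our proof draws on several earlier ideas. Studying an integer sketch through its kernel lattice follows Li et al. (2014) and Gribelyuk et al. (2025). The hard contexts form a pattern matrix (Sherstov, 2011). Lemma 5 is an integer counterpart of the sign-rank bound of Forster (2002), and Lemma 3 uses the decomposition of Hoeffding (1948).

## 3 Preliminaries

### 3.1 Federated Generalized Linear Bandit

At each step $t\in[T]$, clients $i=1,\dots,N$ act in turn, where $N\ge2$. Client $i$ receives a finite arm set $\mathcal A_{t,i}$ in the unit ball of $\mathbb R^d$, picks $x_{t,i}$, and observes $y_{t,i}\in[0,1]$. Given the whole past and the chosen arm, this reward has mean $\mu(x_{t,i}^\top\theta_\star)$, where $\theta_\star\in\Theta=\{\theta:\|\theta\|\le S\}$.

An instance consists of $\theta_\star$, the reward laws, and a rule for generating arm sets, which may depend on the past. The regret is
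$$R_T=\sum_{t,i}\Big[\max_{x\in\mathcal A_{t,i}}\mu(x^\top\theta_\star)-\mu(x_{t,i}^\top\theta_\star)\Big].$$
We write $n=NT$, and $C_T$ for the number of messages.

**Assumption 1.** The link $\mu:[-S,S]\to[0,1]$ is continuous. On $(-S,S)$ it is real-analytic and satisfies $0<c_\mu\le\dot\mu\le k_\mu$.

The canonical links of exponential families satisfy this after an affine rescaling. Let $\deg\mu$ be the least $k$ such that $\mu=p/q$ for polynomials of degree at most $k$. If there is none, set $\deg\mu=\infty$.

### 3.2 Additive Algorithms

A *statistic of $m$ bits* is a map $\phi$ from samples $(x,y)$ to an abelian group $G$ with $|G|\le2^m$. Examples include fixed-point moments, histograms and modular sketches.

In an *additive algorithm*, a statistic is announced publicly, and after step $t$ everyone learns
$$\Phi_t=\sum_{i=1}^N\phi(x_{t,i},y_{t,i}).$$
Nothing else is communicated. A client's action may be any function of its own history, its current arm set, the past sums and random coins. Algorithms that synchronize on a sparser fixed schedule see less, so they are included.

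We also allow *$J$ phases*. Using the past sums and random coins, the server may replace the statistic between steps at most $J-1$ times. A new statistic applies to future samples only. A fixed statistic is the case $J=1$.

**New Challenges.** Two features make a lower bound difficult.

- *Unknown design.* In a canonical model with known contexts, $\sum xy$ is sufficient. Hardness must come from what the sum omits about the contexts.
- *Arbitrary encodings.* Matching the means of $\phi$ under two instances is not enough, since the variance or the low-order bits of the sum might distinguish them.

## 4 Methodology

We first describe the algorithm, and then show that the size of its statistic is nearly optimal.

### 4.1 AddGLB-UCB Algorithm

The algorithm takes polynomials $p,q$ of degree at most $k$, where $1\le k\le n$, such that
$$0<q_0\le q\le1,\qquad |p-q\mu|\le1/n\qquad\text{on }[-S,S].\tag{1}$$
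A rational link in lowest terms has no pole on $[-S,S]$. After scaling, it satisfies (1) with zero error and $k=\deg\mu$.

**• Local update.** Round the coordinates of $x$ toward zero to multiples of $1/(nd)$, and round $y$ to a multiple of $1/n$. Call the results $\tilde x,\tilde y$. The statistic lists all monomials in $\tilde x$ of degree at most $k+1$, with and without the factor $\tilde y$. After multiplication by $n(nd)^{k+1}$ these are integers. Their sums can be recovered from their residues modulo $3(nd)^{k+3}$.

**• Global update.** Let $\Gamma=d\log(1+n)$ and $\tau=\lceil T/(N\Gamma)\rceil$. Every $\tau$ steps, the clients upload their increments and the server returns the total.

**• Arm selection.** Let $\mathcal D_{t,i}$ contain all samples up to the last synchronization, together with client $i$'s later samples before step $t$. Let $\bar p,\bar q$ be antiderivatives of $p,q$. The statistic of $\mathcal D_{t,i}$ determines
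$$A_{t,i}=I+\sum_{\mathcal D_{t,i}}\tilde x\tilde x^\top,\qquad F_{t,i}(\theta)=\sum_{\mathcal D_{t,i}}\big[\bar p(\tilde x^\top\theta)-\tilde y\,\bar q(\tilde x^\top\theta)\big].$$

> **Algorithm 1: AddGLB-UCB** (client $i$, step $t$)
> 1. Find $\hat\theta_{t,i}\in\Theta$ with $\langle\nabla F_{t,i}(\hat\theta_{t,i}),\hat\theta_{t,i}-\theta\rangle\le1$ for all $\theta\in\Theta$.
> 2. Play an arm maximizing $\tilde x^\top\hat\theta_{t,i}+\alpha\|\tilde x\|_{A_{t,i}^{-1}}$, with $\alpha$ from Lemma 1.
> 3. Add the sample to the local statistic and discard it.
> 4. If $\tau$ divides $t$, synchronize at the end of the step.

Line 1 asks only for an approximate stationary point, which projected gradient descent finds without convexity.

### 4.2 Theoretical Analysis

**• Construction of confidence ellipsoid.** Up to rounding and the error in (1), each sample contributes $q(x^\top\theta)[\mu(x^\top\theta)-y]x$ to $\nabla F_{t,i}$. This is the usual score with a positive weight, so in expectation it still points away from $\theta_\star$. In the next two results, constants depend only on $S,c_\mu,k_\mu,q_0$.

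**Lemma 1 (Confidence Ellipsoid).** *For a suitable $\alpha=O(\sqrt{d\log(n/\delta)})$, with probability at least $1-\delta$ we have $\|\hat\theta_{t,i}-\theta_\star\|_{A_{t,i}}\le\alpha$ for all $t,i$.*

**• Regret and communication cost.**

**Theorem 2 (Upper Bound).** *Under Assumption 1 and (1), AddGLB-UCB is an additive algorithm with one statistic of $O\big(k\binom{d+k+1}{k+1}\log(nd)\big)$ bits. It has $C_T=O(dN^2\log n)$, and with probability at least $1-\delta$,*
$$R_T=O\Big(d\sqrt{NT}\log(n/\delta)+Nd^{3/2}\log^{3/2}(n/\delta)\Big).$$

Table 1 compares this with the algorithms of Li and Wang (2022). Their messages are shorter, with at most $O(d^2)$ scalars, and they handle every link.

| Algorithm | Links | Rounds per update | Stores samples | $C_T$ |
|---|---|---|---|---|
| FedGLB-UCB | all | $\tilde O(\sqrt{NT})$ | yes | $\tilde O(dN^2\sqrt T)$ |
| FedGLB-UCB, fixed schedule | all | $\tilde O(\sqrt{NT})$ | yes | $\tilde O(d^2N^{2.5}\sqrt T)$ |
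| AddGLB-UCB | rational | 1 | no | $\tilde O(dN^2)$ |

*Table 1: Algorithms with regret $\tilde O(d\sqrt{NT})$ when $T\ge Nd$.*

**• What a sum can hide.** Write $H(\mathbb P,\mathbb P')=\|\sqrt{\mathbb P}-\sqrt{\mathbb P'}\|_2$ for the Hellinger distance. The next lemma turns one short collision of $\phi$ into indistinguishability at every sample size.

**Lemma 3 (Saturation of Information).** *Let $\mathcal Z$ be finite and $\phi:\mathcal Z\to G$. Let $h\in\mathbb Z^{\mathcal Z}$ satisfy $\sum_zh(z)=0$ and $\sum_zh(z)\phi(z)=0$. Let $\nu^\pm$ be distributions on $\mathcal Z$ with all masses at least $\nu_0>0$ and $\nu^+-\nu^-=\lambda h$. For any number of independent samples, the laws of the summed statistic under $\nu^+$ and $\nu^-$ satisfy*
$$H\le|\lambda|\,\|h\|_1^2/\nu_0.$$

**• Construction of the hard instance.** Fix an integer $1\le k\le\deg\mu$ and put $L=2k-1$. From now on, $c,C$ denote positive constants depending only on $\mu,S,k$. The degree of the link enters only through the following lemma.

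**Lemma 4 (Alternating Residual).** *There is $z_0$ with $|z_0|\le S/(2\sqrt{2k+1})$ such that the following holds for all sufficiently small $\rho>0$. There are integer polynomials $P,Q$ of degree less than $k$ such that, for each odd $s\in[-L,L]$,*
$$|P(s)|,|Q(s)|\le C\rho^{-L},\qquad 2\le(-1)^{(L-s)/2}\big[P(s)-Q(s)\mu(z_0+\rho s)\big]\le C.$$

To turn a collision into positive probabilities, we must also control its signs.

**Lemma 5 (Collisions with Prescribed Signs).** *Let $\{\chi_u\}_{u\in X}$ be $D$ distinct multilinear monomials of degree $2k$ in a uniformly random sign vector $v$. Let $\Psi$ be a homomorphism from $\mathbb Z^X$ to a group of order at most $2^r$, and let $b\ge2$. There is $X'\subseteq X$ with $|X\setminus X'|\le32rb^{2k}$ such that, with probability at least $1-D2^{-b}$, some $w\in\ker\Psi$ supported on $X'$ satisfies*
$$D\le w_u\chi_u(v)\le7D\qquad\text{for all }u\in X'.$$

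Suppose that $d\ge2$ and, for a sufficiently small $c_0=c_0(\mu,S,k)>0$,
$$m+\log d\le c_0\frac{(d/J)^{k+1}}{\log^{2k}d}.\tag{2}$$
Set
$$M=\Big\lfloor\frac{d-1}{2kJ}\Big\rfloor,\qquad X=[M]^{2k},\qquad D=M^{2k},\qquad\rho=\frac{S}{2\sqrt{(2k+1)d}}.$$
Reserve one coordinate $e_0$ and $J$ disjoint blocks of $2kM$ coordinates. Within a block, write the coordinates as $e_{l,a}$ for $l\in[2k]$ and $a\in[M]$. The block's arms are the unit vectors
$$x_u=(2k+1)^{-1/2}\Big(e_0+\sum_{l=1}^{2k}e_{l,u_l}\Big),\qquad u\in X.$$

Each block has its own signs $v=(v_{l,a})$ and one further sign $\sigma$. Define $\theta_\star/\sqrt{2k+1}$ to have entry $z_0$ at $e_0$, entry $\rho v_{l,a}$ at $e_{l,a}$ for $l\le L$, and entry $\sigma\epsilon v_{2k,a}$ at $e_{2k,a}$. Unused coordinates are zero. If $\epsilon\le\rho$, then $\|\theta_\star\|\le S/\sqrt2$. The mean reward of $x_u$ is
$$\mu_u^\sigma=\mu(z_0+\rho s_u+\sigma\epsilon\omega_u),\qquad s_u=\sum_{l\le L}v_{l,u_l},\qquad\omega_u=v_{2k,u_{2k}}.$$

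Call $(u,u')$ a *test pair* if $s_u=s_{u'}$, $\omega_u=1$ and $\omega_{u'}=-1$. The sign $\sigma$ decides which arm of a test pair is better, and the gap is at least $2c_\mu\epsilon$.

**Lemma 6 (Confounded Instances).** *Assume (2) and $0<\epsilon\le d^{-2k}$. Fix a block and a statistic of $m$ bits. With probability at least $1-1/(2d)$ over $v$, there are $X'\subseteq X$ and distributions $\pi^\pm$ on $X'$ such that:*

1. *All masses of $\pi^\pm$ are at least $c/D$, and $|X'|\ge D/2$.*
2. *The set $X'$ contains at least $cD^2$ test pairs.*
3. *Let $\nu^\sigma$ be the law of $(x_u,y)$ with $u\sim\pi^\sigma$ and $y\sim\mathrm{Bernoulli}(\mu_u^\sigma)$. Then $H(\nu^+,\nu^-)\le C\epsilon d^{8k-1}$. The same bound holds for the laws of the summed statistic of any number of independent samples.*

**• Lower bound.** Clients could use their choice of arms to change the distribution of samples. To prevent this, we offer two arms to each pair of clients. The first client chooses one, and the second receives the other. The sum is then unaffected by their decisions.

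**Theorem 7 (Lower Bound).** *Let Assumption 1 hold, let $1\le k\le\deg\mu$ be an integer, and assume (2). For all $N\ge2$ and $T\ge1$, every additive algorithm with at most $J$ phases and statistics of $m$ bits satisfies*
$$\mathbb E R_T\ge c\,d^{-8k}N\sqrt T$$
*on some instance with Bernoulli rewards and at most two arms per set.*

For a rational link, take $J=1$ and $k=\deg\mu$. Theorems 2 and 7 then place the transition from $N\sqrt T$ to $\sqrt{NT}$ between $c_0d^{k+1}/\log^{2k}d$ and $O(d^{k+1}\log(nd))$ bits. The two regret bounds separate when $N$ and $T$ are sufficiently large powers of $d$.

**Corollary 8 (Non-Rational Links).** *Let Assumption 1 hold with $\deg\mu=\infty$, and fix $\gamma\in(0,1)$. Constants may depend on $\gamma$.*

1. *No additive algorithm with $\mathrm{poly}(d,\log n)$ bits and at most $d^{1-\gamma}$ phases guarantees expected regret $\mathrm{poly}(d,\log n)(\sqrt{NT}+N)$.*
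2. *If $m\ge1$ and $d\ge Cm^\gamma$, every additive algorithm with one statistic of $m$ bits has worst-case expected regret at least $cN\sqrt T/m^8$.*
3. *For the same $m,d$, consider any sample size and any estimator $\hat\theta$ based on the summed statistic of i.i.d. samples. For some $\theta_\star$ and context distribution $\pi$, with probability at least $1/3$,*
$$\mathbb E_{x\sim\pi}|x^\top(\hat\theta-\theta_\star)|\ge c/m^8.$$

## 5 Examples

Our results are theoretical. In place of experiments, we illustrate them on specific links.

**• Rational links.** For $a>S$, the linear-odds link $(a+z)/(1+a+z)$ has degree one. Its estimating equation is linear in $\theta$, and uses only $\sum x$ and $\sum yxx^\top$ in addition to the two linear-bandit statistics. The Hill link $(a+z)^k/(1+(a+z)^k)$ has degree $k$, so every integer exponent from two upward occurs as a threshold.

**• Logistic link.** This link is not rational, so Corollary 8 applies. It can still be approximated. Let $E_k$ be the degree-$k$ Taylor polynomial of $e^z$, and set
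$$p=\frac{E_k}{2+e^S},\qquad q=\frac{1+E_k}{2+e^S}.$$
Then $p-q\mu=(E_k-e^z)(1-\mu)/(2+e^S)$, so (1) holds for large $n$ with $k=O(\log n/\log\log n)$. Theorem 2 gives a statistic whose size is polylogarithmic in $n$ for each fixed $d$. Growing dimension is therefore necessary in Corollary 8.

## 6 Conclusion

For analytic links, a fixed additive statistic of polynomial size gives the centralized dependence of regret on $N$ and $T$ exactly when the link is rational. The required size is $d^{\deg\mu+1}$, up to logarithmic factors.

We have not optimized the exponent $8k$ in the regret lower bound. That bound also does not cover client-specific or privately randomized statistics, side messages such as local synchronization triggers, or repeated queries to stored data. Extending it to the first of these is a natural next step.

## Appendix A. Technical Lemmas

We use the following known results.

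**Fact A.1** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $X_s\in\mathbb R^d$ be predictable with $\|X_s\|\le1$, and let $\eta_s$ be conditionally centered and 1-sub-Gaussian. Put $V_j=I+\sum_{s\le j}X_sX_s^\top$. With probability at least $1-\delta$, for all $j\le n$,
$$\Big\|\sum_{s\le j}\eta_sX_s\Big\|_{V_j^{-1}}^2\le d\log(1+n)+2\log(1/\delta).$$

**Fact A.2** (O'Donnell, 2014, Theorem 9.21). A polynomial $f$ of degree at most $2k$ in independent uniform signs satisfies $\|f\|_{L^b}\le(b-1)^k\|f\|_{L^2}$ for $b\ge2$.

**Fact A.3.** Let $\Lambda$ be a lattice and $\Lambda^*$ its dual within $\operatorname{span}\Lambda$.

- (a) For nonzero $a\in\Lambda^*$, the lattice $\Lambda\cap a^\perp$ has rank one less than $\Lambda$ and determinant at most $\|a\|\det\Lambda$. Equality holds when $a$ is primitive.
- (b) If all nonzero vectors of $\Lambda^*$ have norm at least $1/2$, every point of $\operatorname{span}\Lambda$ is within distance $\operatorname{rank}\Lambda$ of $\Lambda$ (Banaszczyk, 1993, Theorem 2.2).

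**Fact A.4** (see Bostan and Dumas, 2010). The Wronskian of linearly independent real-analytic functions on an interval is not identically zero.

We also use that total variation distance is at most $H$, and that $H^2$ is subadditive over product distributions.

## Appendix B. Proof of Lemma 1 and Theorem 2

**Proof of Lemma 1.** For each sample, let $\eta=y-\mu(x^\top\theta_\star)$. For fixed $\theta\in\Theta$, the variable $q(\tilde x^\top\theta)\eta$ is conditionally centered and 1-sub-Gaussian.

Markov's polynomial inequality gives $|q'|\le k^2/S$ on $[-S,S]$. Take a net of $\Theta$ with mesh $S/(k^2n)$ and at most $(3k^2n)^d$ points. At each net point, apply Fact A.1 to the global sequence of samples. Apply it also to each of the $n$ sequences consisting of one client's samples from a given step onward, and take a union bound.

Every $\mathcal D_{t,i}$ is a prefix of the global sequence together with a prefix of one of these local sequences. The matrix $A_{t,i}$ dominates both regularized Gram matrices. Moving $\theta$ to the net changes the sum below by at most one in Euclidean norm. Hence, with probability at least $1-\delta$, for all $t,i$ and $\theta\in\Theta$,
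$$\Big\|\sum_{\mathcal D_{t,i}}q(\tilde x^\top\theta)\eta\tilde x\Big\|_{A_{t,i}^{-1}}\le\beta=O\big(\sqrt{d\log(n/\delta)}\big).$$

Put $\Delta=\hat\theta_{t,i}-\theta_\star$, $z=\tilde x^\top\hat\theta_{t,i}$ and $z_\star=\tilde x^\top\theta_\star$. By (1) and the rounding bounds,
$$p(z)-q(z)\tilde y=q(z)[\mu(z)-\mu(z_\star)]-q(z)\eta+\zeta,\qquad|\zeta|\le(2+k_\mu S)/n.$$
Multiply by $z-z_\star$ and sum over $\mathcal D_{t,i}$. Line 1 of the algorithm gives
$$1\ge q_0c_\mu\big(\|\Delta\|_{A_{t,i}}^2-4S^2\big)-\beta\|\Delta\|_{A_{t,i}}-2S(2+k_\mu S).$$
Thus $\|\Delta\|_{A_{t,i}}\le\beta/(q_0c_\mu)+O(1)$. ∎

**Proof of Theorem 2.** The statistic has $2\binom{d+k+1}{k+1}$ entries of $O(k\log(nd))$ bits each. There are at most $N\Gamma$ synchronizations, each using $2N$ messages.

On the event of Lemma 1, optimism bounds the regret of client $i$ at step $t$ by $2k_\mu(\alpha W_{t,i}+S/n)$, where $W_{t,i}=\|\tilde x_{t,i}\|_{A_{t,i}^{-1}}\le1$.

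Divide time into epochs at the synchronizations. Let $\Gamma_e$ be the increase, during epoch $e$, of the log-determinant of the regularized Gram matrix of all samples. Then $\sum_e\Gamma_e\le\Gamma$.

Suppose $\Gamma_e\le1$. Bound each $A_{t,i}$ below by the matrix at the start of the epoch. Since $\operatorname{tr}B\le\det(I+B)-1$ for $B\succeq0$, the epoch has $\sum W_{t,i}^2\le e^{\Gamma_e}-1\le2\Gamma_e$. By Cauchy–Schwarz, these epochs together contribute at most $\sqrt{2n\Gamma}$ to $\sum W_{t,i}$.

Suppose $\Gamma_e>1$. Using $W^2\le2\log(1+W^2)$ and telescoping determinants, each client has $\sum_tW_{t,i}^2\le2\Gamma_e$ within the epoch. The epoch therefore contributes at most $N\sqrt{2\tau\Gamma_e}\le N\sqrt{2\tau}\,\Gamma_e$.

Since $\tau\le1+T/(N\Gamma)$, we obtain $\sum W_{t,i}=O(\sqrt{n\Gamma}+N\Gamma)$. Multiplying by $2k_\mu\alpha$ proves the bound. ∎

## Appendix C. Proof of Lemma 3

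Let $K\ge1$ be the number of samples, and put $\ell=\|h\|_1/2$. Fix $\nu$ on the segment between $\nu^-$ and $\nu^+$. For independent $Z_1,\dots,Z_K\sim\nu$, define
$$\Phi=\sum_i\phi(Z_i),\qquad\Sigma=\sum_i\frac{h(Z_i)}{\nu(Z_i)}.$$
Here $\Sigma$ is the score for moving $\nu$ in direction $h$. The square root of the law of $\Phi$ therefore moves at speed $\frac12\|\mathbb E[\Sigma\mid\Phi]\|_{L^2}$. By integrating along the segment, it suffices to show
$$\|\mathbb E[\Sigma\mid\Phi]\|_{L^2}\le4\ell^2/\nu_0.\tag{3}$$

Put $\kappa=\ell^2/(K\nu_0)$. If $\kappa>1/4$, then $\mathbb E\Sigma^2\le4K\ell^2/\nu_0\le16\ell^4/\nu_0^2$, and (3) follows. So assume $\kappa\le1/4$, which implies $\ell\le K$.

The positive and negative parts $h^+,h^-$ both have total mass $\ell$. List $h^+$ with multiplicity as $z_1,\dots,z_\ell$. Overwrite uniformly random distinct positions $i_1,\dots,i_\ell$ of the sample with these values. Relative to $\nu^K$, the resulting sample has density
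$$U^+=\mathbb E_{i_1,\dots,i_\ell}\prod_{a=1}^\ell\big(1+g_a(Z_{i_a})\big),\qquad g_a(z)=\frac{\mathbf 1\{z=z_a\}}{\nu(z_a)}-1.$$
Each $g_a$ has mean zero and squared norm at most $1/\nu_0$.

Expand the product. The terms of order one add up to $K^{-1}\sum_i[h^+(Z_i)/\nu(Z_i)-\ell]$.

A term indexed by a $j$-element subset of $[\ell]$ is an average of $\binom Kj$ functions, one for each set of positions. These functions are orthogonal, since for two distinct sets some centered factor appears in only one of them. Each has norm at most $\nu_0^{-j/2}$. The terms of order $j$ thus have total norm at most
$$\binom\ell j\Big(\nu_0^j\binom Kj\Big)^{-1/2}\le\kappa^{j/2},$$
where we used $(j!)^2\binom Kj=\prod_{a=1}^ja(K-a+1)\ge K^j$. Summing over $j\ge2$ gives at most $2\kappa$.

Define $U^-$ in the same way from $h^-$. Then
$$\|U^+-U^--\Sigma/K\|_{L^2}\le4\kappa.$$
The two inserted lists have the same length and the same sum under $\phi$. The two overwritten samples therefore give the same law of $\Phi$, so $\mathbb E[U^+-U^-\mid\Phi]=0$. Conditional expectation is a contraction, and hence $\|\mathbb E[\Sigma\mid\Phi]\|_{L^2}\le4K\kappa$. This is (3). ∎

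## Appendix D. Proof of Lemmas 4, 5 and 6

**Proof of Lemma 4.** Since $\deg\mu\ge k$, the $2k$ functions $z^j$ and $z^j\mu(z)$, $0\le j<k$, are linearly independent. By Fact A.4 and analyticity, their Wronskian is nonzero at some $z_0$ in the required interval. Consider the linear map sending a pair $(p,q)$ of degree less than $k$ to the order-$L$ Taylor polynomial of $p-q\mu$ at $z_0$. The Wronskian condition says that this map is invertible.

Let $B=kL^{k-1}+3$. Let $V$ be the polynomial of degree at most $L$ taking the value $(-1)^{(L-s)/2}B$ at each of the $L+1$ odd integers $s\in[-L,L]$. Choose $(p,q)$ whose image is $V((z-z_0)/\rho)$. Their coefficients are $O(\rho^{-L})$. At these integers, Taylor's theorem gives
$$(p-q\mu)(z_0+\rho s)=V(s)+O(\rho^{-L}\rho^{L+1}).$$
For small $\rho$, the error is at most one.

Expand $p(z_0+\rho s)$ and $q(z_0+\rho s)$ in powers of $s$, and round their coefficients to obtain $P,Q$. Since $0\le\mu\le1$, rounding changes the residual by at most $kL^{k-1}$. The signed residual lies in $[2,2B]$, as required. ∎

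**Proof of Lemma 5.** Put $\gamma=1/(16b^{2k})$. Among subsets $X'\subseteq X$ and lattices $\Lambda\subseteq\ker\Psi\cap\mathbb Z^{X'}$, minimize
$$f(X',\Lambda)=\log_2\det\Lambda+\big(|X'|-\operatorname{rank}\Lambda\big)+\frac\gamma2|X\setminus X'|.$$
The zero lattice has determinant one. Squared determinants are positive integers, so the minimum exists and all three terms are nonnegative. The pair $(X,\ker\Psi)$ has value at most $r$. A minimizer therefore satisfies $|X\setminus X'|\le2r/\gamma=32rb^{2k}$.

Every nonzero $a\in\Lambda^*$ has $\|a\|\ge1/2$. Otherwise, by Fact A.3(a), replacing $\Lambda$ with $\Lambda\cap a^\perp$ would decrease $f$. By Fact A.3(b), every point of $\operatorname{span}\Lambda$ is within distance $D$ of $\Lambda$.

Let $\Pi$ project $\mathbb R^{X'}$ orthogonally onto $(\operatorname{span}\Lambda)^\perp$. We claim that $\Pi_{uu}\le\gamma$ for every $u\in X'$. Let $\mathbf e_u$ be the standard basis vector. Then $a=\mathbf e_u-\Pi\mathbf e_u$ lies in $\Lambda^*$ and has squared norm $1-\Pi_{uu}$.

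- If $a=0$, then $\Lambda$ vanishes on coordinate $u$. Deleting $u$ changes $f$ by $-1+\gamma/2<0$, a contradiction.
- Otherwise, passing to $(X'\setminus\{u\},\Lambda\cap a^\perp)$ changes $f$ by at most $\frac12\log_2(1-\Pi_{uu})+\gamma/2$. This is nonnegative, so $\Pi_{uu}\le1-2^{-\gamma}\le\gamma$.

Write $\chi=(\chi_u(v))_{u\in X'}$. Distinct monomials are orthonormal, so $(\Pi\chi)_u$ has second moment $\Pi_{uu}\le\gamma$. Fact A.2 and Markov's inequality give
$$\mathbb P\big(|(\Pi\chi)_u|>1/2\big)\le(2b^k\sqrt\gamma)^b=2^{-b}.$$
With probability at least $1-D2^{-b}$, none of these events occurs. Choose $w\in\Lambda$ within distance $D$ of $4D(\chi-\Pi\chi)$. Then $w_u\chi_u\in[D,7D]$ for all $u\in X'$. ∎

**Proof of Lemma 6.** By making $c_0$ small in (2), we may assume that $d$ and $M/\log d$ exceed any prescribed constant. In particular, $\epsilon\le\rho$ and Lemma 4 applies. Write $P_u=P(s_u)$ and $Q_u=Q(s_u)$.

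**• Finding a collision.** For $w\in\mathbb Z^X$, define
$$h(u,1)=w_uP_u,\qquad h(u,0)=w_u(Q_u-P_u).$$
Whenever $\|w\|_\infty\le7D$, we have $\|h\|_1\le CD^2\rho^{-L}$. Append to $\phi$ a sample counter whose modulus exceeds this bound. The resulting statistic $\bar\phi$ has at most $m+C\log d$ bits.

Both $P_u$ and $Q_u$ are integer combinations of multilinear monomials $v^A$ of degree less than $k$ in $LM$ variables. There are at most $(2kM)^{k-1}$ such monomials. Consequently,
$$\sum_{u,y}h(u,y)\bar\phi(x_u,y)=\sum_Av^A\Psi_A(w),$$
where the homomorphisms $\Psi_A$ do not depend on $v$.

Apply Lemma 5 to $\Psi=(\Psi_A)_A$, with
$$r=(2kM)^{k-1}(m+C\log d),\qquad b=(2k+1)\log_2d+2,$$
and with the monomials
$$\chi_u(v)=\prod_{l=1}^{2k}v_{l,u_l}=(-1)^{(L-s_u)/2}\omega_u.$$
Condition (2) gives $|X\setminus X'|\le D/(16k)$. With probability at least $1-1/(4d)$, we obtain $w$ supported on $X'$, with $w_u\chi_u\in[D,7D]$ there, and
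$$\sum_{u,y}h(u,y)\phi(x_u,y)=0,\qquad\sum_{u,y}h(u,y)=0.\tag{4}$$
The second equality holds over the integers because the counter's modulus exceeds $\|h\|_1$.

**• Defining the distributions.** For $u\in X'$ and a parameter $\lambda>0$, set
$$\pi_u^+=\lambda w_u\frac{P_u-Q_u\mu_u^-}{\mu_u^+-\mu_u^-},\qquad\pi_u^-=\lambda w_u\frac{P_u-Q_u\mu_u^+}{\mu_u^+-\mu_u^-}.$$
We have $k_\mu\epsilon|Q_u|\le1$. By Lemma 4, both numerators have sign $(-1)^{(L-s_u)/2}$ and magnitude in $[1,C]$. The denominator has sign $\omega_u$ and magnitude in $[2c_\mu\epsilon,2k_\mu\epsilon]$. Since $w_u$ has sign $\chi_u$, all the masses are positive and of order $\lambda D/\epsilon$.

Direct substitution gives
$$\pi_u^+-\pi_u^-=\lambda w_uQ_u,\qquad\pi_u^+\mu_u^+-\pi_u^-\mu_u^-=\lambda w_uP_u.$$
Thus $\nu^+-\nu^-=\lambda h$. By (4), the two measures have the same total mass, so one choice of $\lambda$ normalizes both. This choice has $\lambda=\Theta(\epsilon/D^2)$ and $\pi_u^\pm=\Theta(1/D)$, proving part 1.

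**• Counting test pairs.** Except with probability $2e^{-M/8}\le1/(4d)$, each sign occurs at least $M/4$ times among the $v_{2k,a}$. Also, one of the $2k$ values of $s_u$ is taken by at least a $1/(2k)$ fraction of the prefixes $(u_1,\dots,u_L)$.

For that value and each choice of $\omega_u$, there are at least $D/(8k)$ indices in $X$, and hence at least $D/(16k)$ in $X'$. This proves part 2.

**• Bounding the distance.** Since $|x_u^\top\theta_\star|\le S/\sqrt2$, Assumption 1 keeps $\mu_u^\pm$ bounded away from 0 and 1. All masses of $\nu^\pm$ are therefore at least $\nu_0=c/D$. By (4) and Lemma 3, the distance between the laws of the sums is at most
$$\frac{\lambda\|h\|_1^2}{\nu_0}\le C\frac{\epsilon}{D^2}\,D^4\rho^{-2L}\,D\le C\epsilon d^{8k-1}.$$
For one fully observed sample, $H(\nu^+,\nu^-)\le\lambda\|h\|_2/\sqrt{\nu_0}$, which obeys the same bound. This proves part 3. ∎

## Appendix E. Proof of Theorem 7 and Corollary 8

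**Proof of Theorem 7.** Set $\epsilon=c_1d^{-8k}T^{-1/2}$ for a small constant $c_1$. Draw the signs $(v,\sigma)$ independently and uniformly in all $J$ blocks. We bound the regret averaged over these signs, conditionally on the algorithm's coins.

**• The environment.** Phase $j$ uses block $j$. Its statistic is chosen before that block has influenced any observation, so it is independent of the block's signs. Call the phase *good* if the conclusion of Lemma 6 holds. Since $J\le d$, all phases that occur are good with probability at least $1/2$. In a bad phase, offer only the zero vector.

At each step of a good phase, draw $N$ independent samples from $\nu^\sigma$ and keep their rewards hidden. Client $2a-1$, whom we call a *chooser*, is offered the arms of samples $2a-1$ and $2a$. It receives the reward of the sample it selects. Client $2a$ is then offered only the remaining arm, and receives its reward. If $N$ is odd, the last client receives the last sample.

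This is a valid instance. Each $\Phi_t$ is the sum over all $N$ drawn samples, regardless of the choices.

**• What a chooser knows.** Fix a chooser and a good phase. Condition on everything before the phase and on its vector $v$. The sign $\sigma$ is still uniform.

Define the *record* of a step to be the two samples drawn for the chooser's pair, together with the summed statistic of the other $N-2$ samples. Generate $T$ independent records in advance, whether or not the phase lasts that long. Each record has three independent components. By Lemma 6, the laws $\mathbb P_+$ and $\mathbb P_-$ of all the records have total variation distance at most
$$\sqrt{3T}\,C\epsilon d^{8k-1}\le\frac1{4d}\le\frac1{4J},$$
provided $c_1$ is small enough.

**• Accumulating regret.** Let $E_s$ be the event that the phase has an $s$-th step. This event is determined by the first $s-1$ records. For a fixed test pair $(u,u')$, the same records determine the event $W$ that the chooser would select $u'$ if offered that pair at step $s$.

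Selecting $u'$ is wrong when $\sigma=+$, and selecting $u$ is wrong when $\sigma=-$. With $\mathbb P=(\mathbb P_++\mathbb P_-)/2$,
$$\mathbb P_+(E_s\cap W)+\mathbb P_-(E_s\setminus W)\ge\mathbb P(E_s)-\frac1{4J}.$$
There are at least $cD^2$ test pairs. Under either sign, each is drawn with probability at least $c/D^2$, independently of the earlier records. The chooser's conditional expected regret at this step is thus at least $c\epsilon[\mathbb P(E_s)-1/(4J)]$.

Sum over $s\le T$ and over the good phases, then take expectations. The expected number of steps in good phases is at least $T/2$. The subtracted terms total at most $T/4$. Each of the $\lfloor N/2\rfloor$ choosers therefore has expected regret at least $c\epsilon T/4$.

The average regret is at least $cd^{-8k}N\sqrt T$, so some fixed choice of signs attains this bound. ∎

**Proof of Corollary 8.** For part 1, suppose that both polynomials are at most $(d\log n)^a$. Choose $k$ with $\gamma(k+1)>a$, and take $N=T=d^b$ for a fixed integer $b>16k+2a$. Condition (2) holds for large $d$. Theorem 7 gives regret at least $cd^{3b/2-8k}$, which exceeds the claimed $\tilde O(d^{a+b})$.

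For part 2, take $k=\lceil1/\gamma\rceil$ and restrict the instance to $d'=\lceil C'm^{1/k}\rceil\le d$ coordinates. For large enough $C'$, condition (2) holds with $d'$ in place of $d$ and $J=1$. Theorem 7 applies, and $(d')^{8k}=O(m^8)$.

For part 3, apply Lemma 6 in dimension $d'$ with $\epsilon=c_1(d')^{-8k}$. We obtain two instances whose summed statistics are within total variation distance $1/3$ at every sample size. Their parameters satisfy $|x_u^\top(\theta^+-\theta^-)|=2\epsilon$ for all $u$, and $\sum_u\min(\pi_u^+,\pi_u^-)\ge c$.

By the triangle inequality, the errors of any fixed $\hat\theta$ in the two instances add up to at least $2c\epsilon$. The probabilities of error at least $c\epsilon$ therefore add up to at least $2/3$, and one of them is at least $1/3$. ∎
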